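# When Is One Simplex ETF Better Than Another? A Sharp Threshold for Non-Conservative Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under neural collapse (NC), the features and classifier of a network form a simplex equiangular tight frame (ETF). Gao et al. (2023b) fixed the random seed, rotated the ETF or permuted its labels, and saw the test accuracy change. They called this *non-conservative generalization*. We determine how much of the effect can survive averaging over the seed. With Gaussian initialization, none can. With uniform initialization, the default in common libraries, there is a phase transition. Consider $C$ classes, backbone width $m$, feature dimension $d$, and two ETFs with overlap $\tau$ in a common random orientation. We prove that the largest gap in mean test accuracy, over all datasets, backbones and SGD schedules, is asymptotically
$$\operatorname{erf}\sqrt{\frac{3}{200}\cdot\frac{m(1-\tau^4)(C-1)^4}{d^3}}$$
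as $C,d\to\infty$, under polynomial growth conditions. For fixed $C$ the threshold is $m\asymp d^3$. It is attained by a one-hidden-layer network that is trained with weight decay and reaches exact NC.

## 1 Introduction

Deep classifiers trained far past zero training error tend to end in the same geometry. The features of each class shrink to a point, and these points align with the classifier to form a simplex ETF (Papyan et al., 2020). NC determines the shape of this simplex but leaves its orientation and labeling free.

Gao et al. (2023b) examined whether that freedom matters. They appended a linear layer to a backbone, froze the classifier at different simplex ETFs, and trained every model from the same seed. All models collapsed, yet their test accuracies differed. The authors proposed looking for a favorable rotation and permutation. Such a choice can be recommended in advance only if it is favorable on average over seeds, which a one-seed experiment cannot establish.

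***Question 1: Can one simplex ETF have a higher mean test accuracy than another?***

In Section 4.1 we show that the ETF influences the predictions only by selecting a projection of the initial weights. The largest possible advantage equals a total variation distance between two such projections. Gaussian weights look the same in every direction, so they give no advantage. Uniform weights fill a cube, whose projections differ.

***Question 2: For randomly oriented ETFs, how large can the advantage be?***

Section 4.2 gives the threshold and the limiting value. Two random projections of the cube have the same first three moments. Their fourth moments differ by about $d^{-3/2}$ in each of about $C^4$ entries. We prove that this difference accounts asymptotically for all the information available to training.

Our contributions are as follows.

- We identify the largest seed-averaged accuracy gap between two ETFs, and show that requiring NC does not reduce it.
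- We prove that the gap passes from $0$ to $1$ at $m(1-\tau^4)C^4\asymp d^3$, and we compute the transition profile. The threshold is $mC^4\asymp d^3$ for random rotations and $msC^3\asymp d^3$ for permutations that move $s$ labels.
- We solve a one-hidden-layer network exactly and show that it attains the threshold for fixed $C$.

## 2 Related Work

**Neural Collapse.** Zhu et al. (2021) and Yang et al. (2022) train with a fixed ETF classifier. Gao et al. (2023a,b) report its sensitivity to rotation and permutation. Their theory shows that a permutation can change an upper bound on the error, which does not imply a change in the error itself. Jiang et al. (2024) study label assignment for $C>d+1$, where the classifier is no longer a simplex. We know of no earlier determination of the seed-averaged effect.

**Symmetry of Training.** The equivariance argument in Theorem 4.2 is standard (Ng, 2004; Abbe & Boix-Adserà, 2022). Its converse uses the idea of Abbe & Sandon (2020) that a suitable architecture makes gradient descent execute a prescribed computation. Our main contribution is Theorem 4.5.

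**Random Projections.** Typical low-dimensional projections are nearly Gaussian (Klartag, 2007; Meckes, 2012; Reeves, 2017). For product measures with a spectral gap, Bubeck & Ganguly (2018, Theorem 3) bound the relative entropy of a random $k$-dimensional projection by $k^2/d$, up to logarithms. This would make our gap vanish for roughly $mC^2\ll d$.

For $k=1$ and Kolmogorov distance, Klartag & Sodin (2012) obtain the rate $1/d$, and Bobkov (2020) obtains $d^{-3/2}$ after an Edgeworth correction. The latter is the closest precedent for our exponent. We need total variation, growing $k$, many samples, and two arbitrarily correlated projections. Xiao et al. (2026) compare two rotations of an equally spaced planar mixing matrix. Rácz & Richey (2019) find an error-function profile in the Wishart–GOE transition.

## 3 Preliminary

Let $C\ge3$ and $k=C-1\le d$. Fix the unit vertices $B=[b_1,\dots,b_C]$ of a centered regular simplex in $\mathbb R^k$, so that $BB^\top=(C/k)I$. A *frame* is a matrix with orthonormal columns.

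**Definition 3.1 (Simplex ETF and overlap).** A simplex ETF is a matrix $M=UB$, where $U\in\mathbb R^{d\times k}$ is a frame. Its overlap with $M'=U'B$ is
$$\tau=\frac1C\sum_y\langle M_y,M'_y\rangle=\frac1k\operatorname{tr}(U^\top U').$$

As in the experiments of Gao et al. (2023b), the feature is $f(x)=Vh(x;w)$. Here $h(x;w)\in\mathbb R^m$ is a backbone, $m\ge k$, and $V\in\mathbb R^{d\times m}$ is a trainable linear layer. The logits are $M^\top f(x)$, with $M$ frozen. We say that a run *reaches NC* if, for some $\alpha>0$, the feature of every training sample of class $y$ converges to $\alpha M_y$.

## 4 Theoretical Results

**Notations.** Up to a common scale, the initial matrix $V_0$ has i.i.d. entries from a law $\nu$ with a density. It is independent of all other randomness. We write $P_U$ for the law of $U^\top v$ with $v\sim\nu^{\otimes d}$, and $O$ for a Haar orthogonal $d\times d$ matrix.

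### 4.1 What Survives Averaging over the Seed

A *task* specifies the training data or their law, a test distribution, a backbone with its initialization, a loss on the logits, and a training schedule. Training uses SGD or gradient flow, with optional momentum and weight decay.

**Definition 4.1 (Systematic gap).** Let
$$\Delta(M,M')=\sup_{\text{tasks}}\big|\mathbb E\,\mathrm{Acc}(M)-\mathbb E\,\mathrm{Acc}(M')\big|.$$
The same task is used for both ETFs. The expectations are over initialization, data and training randomness.

**Theorem 4.2 (Value of the gap).** For every pair of simplex ETFs,
$$\Delta(M,M')=\mathrm{TV}\big(P_U^{\otimes m},P_{U'}^{\otimes m}\big).$$
The supremum is unchanged if we require cross-entropy loss, gradient descent with weight decay, balanced training data drawn from the class-conditional test distributions, and that both runs reach NC almost surely.

**Remark 4.3 (Fixing the seed does not fix the initialization).** The effective initial layer is $U^\top V_0$, and it changes with the ETF even when $V_0$ is held fixed. If $\nu$ is Gaussian, its law does not depend on $U$. All simplex ETFs then have the same distribution of test accuracy.

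### 4.2 The Threshold for Non-Conservative Generalization

**Assumption 4.4.** The law $\nu$ is symmetric, has variance one, and has a compactly supported density of bounded variation. For $v\sim\nu$,
$$\mathbb Ee^{tv}<e^{t^2}\quad(t\ne0),\qquad \kappa:=\mathbb Ev^4-3\ne0.$$

The uniform law satisfies this with $\kappa=-6/5$. The normal law truncated at two standard deviations also qualifies after rescaling. The exponential condition comes from the $\chi^2$ central limit theorem of Bobkov et al. (2019).

**Theorem 4.5 (Sharp threshold).** Suppose Assumption 4.4 holds. Let $d\to\infty$, with $C,m,M,M'$ depending on $d$, and put
$$\Lambda=\frac{m(1-\tau^4)k^4}{d^3},\qquad \Delta=\Delta(OM,OM').$$
Limits of $\Delta$ are in probability over $O$.

(a) If $\Lambda\to\infty$, then $\Delta\to1$.

Suppose in addition that either $|\tau|$ is bounded away from $1$, or $k\le d^{3/4-\delta}$ and $m\le d^{1/\delta}$ for a fixed $\delta>0$.

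(b) $\Delta\to0$ if and only if $\Lambda\to0$, and $\Delta\to1$ if and only if $\Lambda\to\infty$.

(c) If $C\to\infty$, then
$$\Delta-\operatorname{erf}\Big(|\kappa|\sqrt{\Lambda/96}\Big)\to0.$$

**Corollary 4.6 (Rotation and permutation).** Under Assumption 4.4, let $M$ have a uniformly random orientation.

1. If $M'$ is an independent uniformly random rotation of $M$, then (a)–(c) hold with $\Lambda=mk^4/d^3$, without growth conditions.
2. If $M'$ relabels $M$ by a permutation that moves $s$ labels, the theorem applies with $\tau=1-s/k$. Thus $\Lambda\asymp msC^3/d^3$.
3. If $mC^4/d^3\to0$, the maximum gap among all $C!$ labelings of $M$ tends to zero in probability.

**Remark 4.7 (Why Gaussian approximation is insufficient).** One might compare each of $P_U$ and $P_{U'}$ with a Gaussian. However, the rows $u_i$ of any frame satisfy
$$\Big\|\sum_i u_i^{\otimes4}\Big\|\ge\frac1k\sum_i|u_i|^4\ge\frac kd.$$
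The test in Lemma B.3, applied to this tensor, separates $P_U^{\otimes m}$ from the standard Gaussian once $m\gg d^2/C^2$. In the range $d^2/C^2\ll m\ll d^3/C^4$, training can therefore detect that the initialization is non-Gaussian, but cannot distinguish the two ETFs.

### 4.3 Discussions

Below the threshold, no dataset or backbone gives one labeling of a random ETF a nonvanishing mean advantage. Above it, some task does. The theorem does not say that a given benchmark is such a task, and the backbone that attains the exact value in Theorem 4.2 is artificial.

For a sense of scale, take uniform initialization, independent rotations, $C=10$ and $m=512$. The limiting formula gives about $0.92$ at $d=32$, a dimension used by Gao et al. (2023b), and about $0.02$ at $d=512$. These numbers are not finite-size guarantees.

The random orientation matters. For the centered one-hot ETF, relabeling only permutes coordinates, so the gap between labelings is zero at every width. Our results do not cover a trainable classifier or coordinatewise adaptive updates of $V$, such as Adam.

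## 5 Verification on a Solvable Network

We now show that an ordinary architecture attains the threshold. Take one training input $b_y$ per class and the backbone $h(x;W)=\sigma(Wx)$. The hard-tanh activation $\sigma$ clips to $[-\theta,\theta]$, where $\theta=(\log m)/\sqrt m$. Start from $W_0=0$, give $V_0$ the scale $m^{-1/2}$, and run gradient flow on
$$\frac{k^2}{2C^2}\sum_y\big|M^\top V\sigma(Wb_y)-B^\top b_y\big|^2+\frac\lambda2\big(\|V\|_F^2+\|W\|_F^2\big).$$

**Theorem 5.1.** Suppose Assumption 4.4 holds. Fix $C\ge3$ and $\lambda\in(0,1)$. Let $d\to\infty$ and $m/d^3\to\infty$, with $|\tau|$ bounded away from $1$. There is a labeled test input, depending on $O$ but not on $V_0$, such that with probability tending to one:

- the runs with classifiers $OM$ and $OM'$ both reach NC;
- the first limiting network classifies the input correctly, and the second does not.

**Remark 5.2.** This applies to every nontrivial label permutation. Relabeling moves the decision boundary by order $d^{-3/2}$, whereas the seed moves it by $O(m^{-1/2})$. Weight decay does not erase the displacement, even at infinite time. The test input here is chosen near the boundary and is not drawn from the training distribution.

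## 6 Conclusion

For a frozen simplex ETF after an SGD-trained linear layer, a systematic preference between ETFs can come only from anisotropy of that layer's initialization. With uniform initialization, its largest possible size follows an explicit law in $m(1-\tau^4)C^4/d^3$. Gaussian initialization of that one layer removes it.

## A Proof of Theorem 4.2

**Upper bound.** Put $A=U^\top V$. The logits are $B^\top Ah(x;w)$, and the data loss satisfies $\nabla_VL=U\nabla_AL$. Multiplying the updates of $V$ and its momentum by $U^\top$ gives a closed evolution for $(A,w)$ that does not involve $U$.

Hence $\mathbb E\,\mathrm{Acc}(M)=\mathbb E\,\phi(U^\top V_0)$ for a $[0,1]$-valued function $\phi$ determined by the task. Up to scale, $U^\top V_0$ has law $P_U^{\otimes m}$. The bound follows.

**Lower bound.** Choose a set $\mathcal A$ for which $\mathbb P(U^\top V_0\in\mathcal A)-\mathbb P(U'^\top V_0\in\mathcal A)$ equals the total variation distance. Let $x=(y,j)$ be uniform on $[C]\times[J]$, with label $y$. Draw $n$ training inputs per class. Use full-batch gradient descent on the mean cross-entropy, with a small step $\eta$ and weight decay $\lambda$. Put $\rho=1-\eta\lambda\in(0,1)$.

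The backbone has a scalar parameter $r$, initially $1$, and a vector $w_x\in\mathbb R^m$ for each input, initially $0$. Pad the $b_y$ with zeros when they are used as vectors in $\mathbb R^m$. With $y+1$ read modulo $C$, define
$$\hat A=\frac{k\rho}{\eta r}\sum_{x=(y,j)}b_yw_x^\top,\qquad
h(x)=\begin{cases}w_x,&r>(1+\rho)/2,\\ b_y,&r\le(1+\rho)/2\text{ and }(w_x\ne0\text{ or }\hat A\in\mathcal A),\\ b_{y+1},&\text{otherwise.}\end{cases}$$

Initially the softmax is uniform. Since $\sum_yM_y=0$, the first step gives $r=\rho$ and $w_x=\frac{\eta n_x}{nC}V_0^\top M_y$, where $n_x$ is the multiplicity of $x$ in the sample. Therefore $\hat A=U^\top V_0$. Almost surely, $w_x\ne0$ exactly on the training inputs.

From then on, $h$ is locally constant in its parameters at every training input. So $r$ and all $w_x$ shrink by the same factor, and $\hat A$ stays fixed. The layer $V$ converges to the minimizer of the smooth, strongly convex function
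$$\frac1C\sum_y\mathrm{CE}(M^\top Vb_y,y)+\frac\lambda2\|V\|_F^2.$$
This minimizer has the form $U[A_*,0]$. By uniqueness, $A_*$ commutes with all symmetries of the simplex, so $A_*=\alpha I$. The derivative in $\alpha$ at zero is negative, so $\alpha>0$ and the run reaches NC.

An unseen input is eventually classified correctly if and only if $U^\top V_0\in\mathcal A$. The mean gap is therefore at least $(1-n/J)\,\mathrm{TV}$. Let $J\to\infty$. ∎

## B Proof of Theorem 4.5

Since $P_{-U}=P_U$, we may assume $\tau\ge0$. The case $\tau=1$ is trivial, so assume $\tau<1$. Constants $K,c>0$ depend only on $\nu$, $\delta$ and fixed integers, and $d$ is large. Dot products and tensor pairings are bilinear, also over $\mathbb C$. Tensors carry the Hilbert–Schmidt norm.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. Let $z\in\mathbb C^k$ have density $\pi^{-k}e^{-|z|^2}$ and be independent of $O$. The fourth Hermite tensor is
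$$\mathrm{He}_4(x)=x^{\otimes4}-6\,\mathrm{Sym}(x\otimes x\otimes I)+3\,\mathrm{Sym}(I\otimes I).$$
Every real symmetric 4-tensor $N$ satisfies
$$\int\langle N,\mathrm{He}_4\rangle^2d\gamma=\mathbb E|\langle N,z^{\otimes4}\rangle|^2=24\|N\|^2.\tag{1}$$

We use three classical results.

- **Hypercontractivity** (Janson, 1997). A Gaussian polynomial of degree at most $n$ satisfies $\|p\|_q\le(q-1)^{n/2}\|p\|_2$ for $q\ge2$.
- **Anti-concentration** (Carbery & Wright, 2001). If $p\ne0$, then $\mathbb P(|p|\le t\,\mathbb E|p|)\le Knt^{1/n}$.
- **The Bargmann transform** (Bargmann, 1961). The map $\phi\mapsto\int\phi(x)e^{z\cdot x-z\cdot z/2}d\gamma(x)$ is an isometry from $L^2(\gamma)$ into $L^2$ of the law of $z$. It sends each Hermite product $\mathrm{He}_\alpha$ to $z^\alpha$.

For a frame with rows $u_i$, put $T_U=\sum_iu_i^{\otimes4}$. Define
$$D=T_{OU}-T_{OU'},\qquad \ell=\frac{dP_{OU}}{d\gamma},\qquad \ell'=\frac{dP_{OU'}}{d\gamma},\qquad H=\frac\kappa{24}\langle D,\mathrm{He}_4\rangle.$$
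Both densities are bounded and compactly supported.

### B.1 The fourth-moment difference

**Lemma B.1.** Let $o_1,\dots,o_d$ be the rows of a Haar $d\times p$ frame, with $p$ fixed.

(i) For fixed $n$, the tensor $\Xi_n=d^{(n-1)/2}\sum_i(o_i^{\otimes n}-\mathbb Eo_i^{\otimes n})$ is bounded in every $L^q$. Moreover, $\Xi_4$ converges in law and in moments to a centered Gaussian symmetric tensor with covariance $24\,\mathrm{Id}$.

(ii) Let $a\in\mathbb C^d$ and $\xi=g\cdot a/\sqrt d$, with $g$ a real standard Gaussian vector. For $\phi\ge0$ and $|J|\le\lceil d/2\rceil$,
$$\mathbb E\prod_{i\in J}\phi((Oa)_i)\le K\,(\mathbb E\phi(\xi))^{|J|}.$$

*Proof.* (i) Write $o_i=d^{-1/2}S^{-1/2}g_i$, with i.i.d. standard Gaussian $g_i$ and $S=d^{-1}\sum g_ig_i^\top$. Then
$$d^{n/2-1}\sum_io_i^{\otimes n}=(S^{-1/2})^{\otimes n}\,\frac1d\sum_ig_i^{\otimes n}.$$
Each fixed moment of $S^{-1}$ is bounded for large $d$. Hence both factors are within $O(d^{-1/2})$ of their limits in every $L^q$. For $n=4$, first-order expansion gives $3\,\mathrm{Sym}(I\otimes I)+d^{-1}\sum_i\mathrm{He}_4(g_i)$, with error $O(1/d)$ in every $L^q$. Apply the central limit theorem and (1).

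(ii) This is a density comparison of the type in Diaconis et al. (1992). The real and imaginary parts of $a$ lie in a plane, so take $p=2$. The vectors $\sqrt d\,o_i$ are standard Gaussians conditioned on $\sum g_ig_i^\top=dI$. Relative to independent Gaussians, the rows in $J$ have density
$$\frac{\mathcal W_{d-|J|}(dI-\sum_{i\in J}g_ig_i^\top)}{\mathcal W_d(dI)},\qquad \mathcal W_j(S)=\frac{(\det S)^{(j-3)/2}e^{-\operatorname{tr}S/2}}{4\pi\Gamma(j-1)}\mathbf 1_{S\succ0}.$$
Stirling's formula gives $\sup\mathcal W_j\asymp\mathcal W_j(jI)\asymp j^{-3/2}$, so this ratio is bounded. ∎

**Lemma B.2.** For any $k\le d$, the ratio
$$\frac{d^3\|D\|^2}{2(1-\tau^4)k^4}$$
and its reciprocal are bounded in probability. If $k\to\infty$, the ratio tends to $1$ in probability.

*Proof.* Let $\mathcal L=U^{\otimes4}-U'^{\otimes4}$ act on symmetric tensors, and put $\beta^2=24\|\mathcal L\|_F^2/d^3$. Let $Q=U^\top U'$ and $p_j=\operatorname{tr}Q^j$. The trace formula for the fourth symmetric power gives
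$$\tfrac12d^3\beta^2=(k^4-p_1^4)+6(k^3-p_1^2p_2)+3(k^2-p_2^2)+8(k^2-p_1p_3)+6(k-p_4).$$
Since $Q$ is a contraction, $|p_j|\le k$, so every term is nonnegative. The inequality $1-\operatorname{Re}\omega^j\le j^2(1-\operatorname{Re}\omega)$ holds on the unit circle, and hence on the disk by harmonicity. Applied to the eigenvalues of $Q$, it gives $k-p_j\le j^2k(1-\tau)$. Thus
$$1\le\frac{d^3\beta^2}{2(1-\tau^4)k^4}\le1+\frac Kk.\tag{2}$$

Put $q(z)=\langle D,z^{\otimes4}\rangle$, so that $\mathbb E_z|q|^2=24\|D\|^2$. Given $z$ and an independent copy $z'$, the real and imaginary parts of their images under $U,U'$ lie in an 8-dimensional space. In that space,
$$q(z)=d^{-3/2}\langle\Xi_4,\mathcal Lz^{\otimes4}\rangle,\tag{3}$$
and likewise for $z'$. The mean terms cancel because $\mathbb Eo_i^{\otimes4}$ is isotropic.

Apply Lemma B.1(i) with $p=8$ and Wick's formula, then integrate over $z,z'$ using (1). The errors are uniform because $p$ is fixed. We obtain
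$$\frac{\mathbb E\|D\|^2}{\beta^2}=1+o(1),\qquad \frac{\mathbb E\|D\|^4}{\beta^4}=1+\frac{2\|\mathcal L^\top\mathcal L\|_F^2}{\|\mathcal L\|_F^4}+o(1).$$
Now $\|\mathcal L\|_{\rm op}^2\le16\|U-U'\|_F^2=32k(1-\tau)$. By (2), the last fraction is $O(k^{-3})$. This proves boundedness and concentration.

For the reciprocal, Markov's inequality in $z$ gives
$$\mathbb P(\|D\|\le t\beta)\le2\,\mathbb P(|q(z)|\le7t\beta).$$
By (3), $|q(z)|/\beta=Y|\langle\Xi_4,N\rangle|$. Here $N$ is a unit complex symmetric tensor determined by $z$, and $Y^2$ is a Gaussian polynomial of degree 8 with mean one. Anti-concentration gives $\mathbb P(Y\le\sqrt t)\le Kt^{1/8}$. Lemma B.1(i) and compactness give $\mathbb P(|\langle\Xi_4,N\rangle|\le7\sqrt t)\le K\sqrt t+o(1)$, uniformly in $N$. Let $d\to\infty$ and then $t\to0$. ∎

**Lemma B.3.** For every value of $O$ with $D\ne0$, we have $\Delta\ge1-K/(m\|D\|^2)$.

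*Proof.* Absorb $O$ into the frames. Expand
$$\langle D,\mathrm{He}_4(U^\top v)\rangle=\langle U^{\otimes4}D,\mathrm{He}_4(v)\rangle=\sum_{|\alpha|=4}c_\alpha\prod_i\mathrm{He}_{\alpha_i}(v_i),$$
where $\sum\alpha!\,c_\alpha^2=24\|D\|^2$. Under $\nu$, the Hermite polynomials of degrees $1,2,3$ have mean zero, and that of degree $4$ has mean $\kappa$. The statistic therefore has mean $\kappa\langle D,T_U\rangle$.

After centering, terms with different supports are orthogonal. Each support carries at most three terms, so the variance is at most $K\|D\|^2$. The same holds for $U'$, and the two means differ by $\kappa\|D\|^2$. Apply Chebyshev's inequality to the average of $m$ samples. ∎

### B.2 The remaining difference is negligible

Throughout this subsection $k\le d^{3/4-\delta}$. For $\omega\in\mathbb C$ and $\zeta\in\mathbb C^d$, define
$$G(\omega)=e^{-\omega^2/2}\,\mathbb E_\nu e^{\omega v},\qquad F(\zeta)=\prod_iG(\zeta_i),\qquad F_{(i)}(\zeta)=\prod_{j\ne i}G(\zeta_j).$$
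The Bargmann transform of $\ell$ is $F(OUz)$. The function $G$ is entire, and $|G|+|G'|\le Ke^{|\omega|^2}$. Near zero, with $\kappa_6$ the sixth cumulant,
$$\log G(\omega)=\kappa\omega^4/24+\kappa_6\omega^6/720+O(\omega^8).$$

Integration by parts gives $|\omega\,\mathbb Ee^{\omega v}|\le Ke^{K|\operatorname{Re}\omega|}$. Put
$$\Psi(\omega)=|G(\omega)|^2e^{-|\omega|^2}=|\mathbb Ee^{\omega v}|^2e^{-2(\operatorname{Re}\omega)^2}.$$
Assumption 4.4 then yields
$$\Psi(\omega)<1\ \ (\omega\ne0),\qquad \Psi(\omega)\le\frac K{1+|\omega|^2},\qquad |G'(\omega)|^2e^{-|\omega|^2}\le K.\tag{4}$$

**Lemma B.4.** Fix a sufficiently small $\varepsilon>0$ and let $\Omega=\{|z|^2\le\varepsilon d\}$. For $|a|^2\le\varepsilon d$,
$$\mathbb E_O\big(|F(Oa)|^8+|F_{(i)}(Oa)|^8\big)\le K\exp\big(K|a\cdot a|^2/d+K|a|^8/d^3\big).\tag{5}$$
At $\zeta=OUz$,
$$\mathbb E\big(|F|^8+|F_{(i)}|^8\big)\mathbf 1_\Omega\le K,\qquad \mathbb E\big(|F|^2+|z|^2|\nabla F|^2\big)\mathbf 1_{\Omega^c}\le e^{-cd}.\tag{6}$$

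*Proof.* The variable $\xi$ of Lemma B.1(ii) has $\mathbb E|\xi|^2=s:=|a|^2/d$ and $\mathbb E\xi^2=t:=a\cdot a/d$. Hence $\mathbb E\xi^4=3t^2$ and $\mathbb E\xi^6=15t^3$. For constants $c_4,c_6$,
$$|G(\omega)|^{16}=1+\operatorname{Re}(c_4\omega^4+c_6\omega^6)+O\big(|\omega|^8e^{16|\omega|^2}\big).$$
So $\mathbb E|G(\xi)|^{16}\le1+K|t|^2+Ks^4$ for small $s$. Split the coordinates into two halves, then apply Cauchy–Schwarz and Lemma B.1(ii). This proves (5), with $K$ independent of small $\varepsilon$.

Bernstein's and Chernoff's inequalities give
$$\mathbb P(|z\cdot z|>y)\le4e^{-c\min(y^2/k,\,y)},\qquad \mathbb P(|z|^2>2k+y)\le e^{-y/2}.\tag{7}$$
For $y\le\varepsilon d$ we have $y^2/d\le\varepsilon\min(y^2/k,y)$. On $\Omega$ we also have $|z|^8/d^3\le1+8\varepsilon^3(|z|^2-2k)_+$. By Cauchy–Schwarz and (7), the right side of (5) at $a=Uz$ has bounded integral over $\Omega$ when $\varepsilon$ is small.

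Now let $s\ge\varepsilon$. Some real projection of $\xi$ has variance at least $s/2$. Thus (4) gives $\mathbb E\Psi(\xi)\le\min(1-c,K/\sqrt s)$, and so $\mathbb E\Psi(\xi)\le(1+s)^{-c}$ after decreasing $c$. Moreover,
$$|F|^2e^{-|z|^2}=\prod_j\Psi(\zeta_j),\qquad |\nabla F|^2e^{-|z|^2}\le K\sum_i\prod_{j\ne i}\Psi(\zeta_j).$$
Keep $\lfloor d/2\rfloor$ factors in each product, apply Lemma B.1(ii), and integrate in polar coordinates. The second expectation in (6) is at most
$$Kd^{k+2}\int_\varepsilon^\infty(1+s)^{k-c\lfloor d/2\rfloor}ds.$$
This is exponentially small because $k\log d=o(d)$. ∎

**Lemma B.5.** We have $\mathbb E\|\ell-1\|_2^2\le Kd^{-c}$. For every fixed $b$, $d^b\gamma(|\ell-1|>1/2)\to0$ in probability.

*Proof.* Let
$$\Omega_0=\{|z|^2\le d^{3/4-\delta/2},\ |z\cdot z|\le d^{2/5}\},\qquad r=d^{\min(\delta/4,\,1/20)}.$$
By (5), $\mathbb E|F(rOUz)|^2\mathbf 1_{\Omega_0}\le K$. By (6), (7) and Hölder's inequality, $\mathbb E|F(OUz)|^2\mathbf 1_{\Omega_0^c}\le Ke^{-d^c}$.

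Both $\Omega_0$ and its complement are invariant under $z\mapsto e^{i\phi}z$. The homogeneous parts of $F(OUz)$ are therefore orthogonal on each set. Dilation multiplies the part of degree $j$ by $r^j$. Hence the part of $\ell$ of Hermite degree at least $n$ satisfies
$$\mathbb E\|\ell_{\ge n}\|_2^2\le Kr^{-2n}+Ke^{-d^c}.$$
Taking $n=1$ proves the first claim.

For a large fixed $n$, Markov's inequality gives $d^b\gamma(|\ell_{\ge n}|>1/4)\to0$ in probability. The polynomial $p=\ell-1-\ell_{\ge n}$ has $\|p\|_2\le r^{-1/2}$ with probability tending to one. Hypercontractivity then gives $\gamma(|p|>1/4)\le K_{n,q}r^{-q/2}$. Take $q$ large. ∎

**Lemma B.6.** Uniformly over $U,U'$,
$$\mathbb E\|\ell-\ell'-H\|_2^2=o\big((1-\tau)k^4/d^3\big).$$

*Proof.* Put $R(\zeta)=F(\zeta)-\frac\kappa{24}\sum_i\zeta_i^4$. By the Bargmann isometry, the left side equals $\mathbb E|R(OUz)-R(OU'z)|^2$.

Let $N=(U-U')/2$. Since $3k\le d$, there is a $d\times k$ frame $E$ orthogonal to both $U$ and $U'$. The path
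$$U_\phi=\tfrac12(U+U')+N\cos\phi+E(N^\top N)^{1/2}\sin\phi,\qquad 0\le\phi\le\pi,$$
consists of frames and joins $U$ to $U'$. Its speed $L=\|\dot U_\phi\|_F$ satisfies $L^2=k(1-\tau)/2$. Write $\zeta=OU_\phi z$ and $\dot\zeta=O\dot U_\phi z$. It suffices to show, uniformly in $\phi$, that
$$\|\nabla R(\zeta)\cdot\dot\zeta\|_2=o\big(L(k/d)^{3/2}\big),\tag{8}$$
where norms are now taken over $(O,z)$.

Write
$$G'(\omega)=G(\omega)\Big(\frac{\kappa\omega^3}6+\frac{\kappa_6\omega^5}{120}\Big)+\varrho(\omega),\qquad |\varrho(\omega)|\le K|\omega|^7e^{|\omega|^2}.$$
With $S_n=\sum_i\dot\zeta_i\zeta_i^n$, this gives
$$\nabla R\cdot\dot\zeta=\frac\kappa6(F-1)S_3+\frac{\kappa_6}{120}FS_5+\sum_i\dot\zeta_i\varrho(\zeta_i)F_{(i)}.\tag{9}$$

The quantity $\zeta\cdot\zeta=z\cdot z$ is constant along the path, so $\zeta\cdot\dot\zeta=0$. For $n=3,5$, isotropy makes $\mathbb E_OS_n$ a multiple of $\zeta\cdot\dot\zeta$, so it vanishes. Lemma B.1(i) with $p=4$, followed by integration in $z$, gives
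$$\|S_n\|_4\le KL(k/d)^{n/2}.$$

By Lemma B.5, $\|F-1\|_2\to0$. Interpolation with (6) gives $\|(F-1)\mathbf 1_\Omega\|_4\to0$. Hölder's inequality now shows that the first two terms of (9) satisfy (8) on $\Omega$.

For the third term, $\|\dot\zeta_i\|_8\le KL/\sqrt d$. Lemma B.1(ii) gives $\|\varrho(\zeta_i)\mathbf 1_\Omega\|_8\le K(k/d)^{7/2}$ for small $\varepsilon$. By (6), the $L^2$ norm of the sum on $\Omega$ is at most
$$KL\sqrt d\,(k/d)^{7/2}=KL(k/d)^{3/2}\sqrt{k^4/d^3},$$
which also satisfies (8).

On $\Omega^c$, use $|\nabla R\cdot\dot\zeta|\le L|z||\nabla F|+K|S_3|$. By (6) and (7), this contributes at most $KLe^{-cd}$. ∎

### B.3 Completion of the proof

Lemmas B.2 and B.3 prove (a). For (b) and (c), passing to subsequences leaves only the case of bounded $\Lambda$. If $|\tau|$ is bounded away from $1$, then bounded $\Lambda$ and $m\ge k$ force $m=O(d^3)$ and $k=O(d^{3/5})$. So the growth conditions hold in either case.

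Put $\varsigma_d^2=m\|H\|_2^2=m\kappa^2\|D\|^2/24$. We claim that
$$\Delta-\operatorname{erf}(\varsigma_d/\sqrt8)\to0\quad\text{in probability}.\tag{10}$$
Let $\mathcal G=\{|\ell-1|\le\frac12,\ |\ell'-1|\le\frac12\}$. By Lemmas B.2, B.5 and B.6, $\varsigma_d$ is bounded in probability, and
$$\|\ell-1\|_2+\|\ell'-1\|_2+m^2\gamma(\mathcal G^c)+m\|\ell-\ell'-H\|_2^2\to0$$
in probability. It therefore suffices to prove (10) along deterministic sequences of orientations for which this convergence holds and $\varsigma_d\to\varsigma<\infty$.

By Cauchy–Schwarz, $\mathcal G^c$ has probability $o(1/m)$ under both $\ell\gamma$ and $\ell'\gamma$. Work under $\ell'\gamma$ and put $X=(\ell/\ell'-1)\mathbf 1_{\mathcal G}$. Then $m\mathbb EX\to0$.

Hypercontractivity makes $mH^2$ uniformly integrable under $\gamma$, and hence so is $m(\ell-\ell')^2$. Since $\ell,\ell'\to1$ in measure, for every $t>0$,
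$$m\mathbb EX^2=m\int_{\mathcal G}\frac{(\ell-\ell')^2}{\ell'}d\gamma\to\varsigma^2,\qquad m\mathbb EX^2\mathbf 1_{|X|>t}\to0.$$
These are Lindeberg's conditions. For $m$ independent copies, they give $\sum X_j\Rightarrow\mathcal N(0,\varsigma^2)$, while $\sum X_j^2\to\varsigma^2$ and $\max|X_j|\to0$ in probability.

With probability tending to one, the likelihood ratio $Z$ of the $m$ samples equals $\prod(1+X_j)$. Thus $\log Z\Rightarrow\mathcal N(-\varsigma^2/2,\varsigma^2)$, and
$$\Delta=\mathbb E(1-Z)_+\to\operatorname{erf}(\varsigma/\sqrt8).$$
This proves (10).

By Lemma B.2, $\varsigma_d^2/\Lambda$ and its reciprocal are bounded in probability, which gives (b). If $k\to\infty$, then $\varsigma_d^2/\Lambda\to\kappa^2/12$, which gives (c). ∎

## C Proof of Corollary 4.6

Two independent Haar frames have $\mathbb E\tau^2=1/(kd)$, and their joint law is invariant under a common rotation. Theorem 4.5 holds along every sequence of pairs, so conditioning proves part 1.

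For part 2, a fixed label contributes $1$ to $C\tau$ and a moved label contributes $-1/k$. Thus $\tau=1-s/k\ge-1/2$, and $1-\tau^4\asymp s/C$.

For part 3, relabeling replaces $U$ by $UQ$ with $Q$ orthogonal. Let $U''$ be an independent Haar frame and put $\Pi=\mathbb EP_{U''}^{\otimes m}$. This law is invariant under rotating all $m$ columns by $Q^\top$. By invariance and convexity, every $Q$ satisfies
$$\mathrm{TV}(P_{UQ}^{\otimes m},\Pi)=\mathrm{TV}(P_U^{\otimes m},\Pi)\le\mathbb E_{U''}\Delta(UB,U''B).$$
The maximum gap is at most twice the right side, whose expectation tends to zero by part 1. ∎

## D Proof of Theorem 5.1

**Solving the flow.** Fix a frame $U$ and put $A=U^\top V$. The columns of $\sqrt m\,A_0$ are i.i.d. vectors $X_j\sim P_U$. They are isotropic and satisfy $\mathbb Ee^{a\cdot X_j}\le e^{|a|^2}$. Uniformly in $U$,
$$S:=A_0A_0^\top=I+O_P(m^{-1/2}),\qquad \max_j|X_j|=O_P(\sqrt{\log m}).$$

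The part of $V$ orthogonal to $U$ decays as $e^{-\lambda t}$. While no training preactivation is clipped, the data loss is $\frac12\|AW-I\|_F^2$. Take a thin singular value decomposition $A_0=P\operatorname{diag}(a_i(0))Q^\top$. The flow keeps the form $A=P\operatorname{diag}(a_i)Q^\top$ and $W=Q\operatorname{diag}(c_i)P^\top$, where each pair obeys
$$\dot a=(1-ac)c-\lambda a,\qquad \dot c=(1-ac)a-\lambda c,\qquad a(0)>0=c(0).$$

This is a gradient flow of a coercive function whose only critical points are $0$ and $\pm\sqrt{1-\lambda}\,(1,1)$. Since
$$\tfrac{d}{dt}(a+c)=(1-\lambda-ac)(a+c),$$
the sum $a+c$ stays positive and the flow cannot converge to $0$. Hence $a,c\to\sqrt{1-\lambda}$.

Decrease of the objective bounds $c$ uniformly in time. All training preactivations are therefore $O_P(\sqrt{(\log m)/m})$, so with probability tending to one they are never clipped. On that event,
$$A_\infty=W_\infty^\top=\sqrt{1-\lambda}\,S^{-1/2}A_0,\qquad f(b_y)\to(1-\lambda)Ub_y.$$
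This proves NC.

**The limiting classifier.** Let $\chi$ clip to $[-1,1]$. For a unit vector $u$, consider the input $x=u\log m/\sqrt{1-\lambda}$. Its logits are a positive multiple of $B^\top\hat g(u)$, where
$$\hat g(u)=\frac1m\sum_jS^{-1/2}X_j\,\chi(u\cdot S^{-1/2}X_j).$$
Since $\chi$ is Lipschitz,
$$\hat g(u)=g_U(u)+O_P(m^{-1/2}),\qquad g_U(u)=\mathbb E_{P_U}X\chi(u\cdot X).\tag{11}$$
The bound is uniform over choices of $U,u$ that are independent of $V_0$.

**Choosing the test input.** For $y\ne y'$, let $u_0$ and $e$ be the unit vectors along $b_y+b_{y'}$ and $b_y-b_{y'}$. Put $N=\mathrm{Sym}(u_0^{\otimes3}\otimes e)$, and let $\mathcal L$ be as in Lemma B.2.

If $\mathcal LN=0$, unique factorization of the associated quartic gives $(M'_y,M'_{y'})=\pm(M_y,M_{y'})$. If this holds for every pair, then $M'=\pm M$. Up to isometry, $U$ and $U'$ lie in $\mathbb R^{2k}$. By compactness and the assumption on $\tau$, we can thus choose $y,y'$ so that $\|\mathcal LN\|$ is bounded below. Lemma B.1(i) then shows that
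$$d^{3/2}|\langle D,N\rangle|=|\langle\Xi_4,\mathcal LN\rangle|$$
is bounded away from zero in probability.

Set $u_t=u_0\cos t+e\sin t$, and define
$$\mu_1(t)=e\cdot g_{OU}(u_t),\qquad \mu_2(t)=e\cdot g_{OU'}(u_t).$$
By Lemma B.5, both $g_{OU}(u)$ and $g_{OU'}(u)$ converge in probability, uniformly on the sphere, to $\operatorname{erf}(1/\sqrt2)\,u$. With probability tending to one, the intermediate value theorem gives $t_*=o_P(1)$, independent of $V_0$, such that $\mu_1(t_*)=-\mu_2(t_*)$.

By Lemma B.6 and $\|H\|_2=O_P(d^{-3/2})$,
$$2\mu_1(t_*)=\int(e\cdot x)\chi(u_0\cdot x)H\,d\gamma+o_P(d^{-3/2})
=\frac\kappa6\,\mathbb E[\chi(g)\mathrm{He}_3(g)]\,\langle D,N\rangle+o_P(d^{-3/2}),$$
where $g$ is standard normal. The expectation equals $-2\varphi(1)\ne0$, with $\varphi$ the normal density.

Thus $\mu_1(t_*)$ and $\mu_2(t_*)$ have opposite signs and size of order $d^{-3/2}$. Since $m/d^3\to\infty$, they dominate the error in (11). The other classes do not compete, because $b_y\cdot u_0=b_{y'}\cdot u_0>0$, whereas every other vertex has negative inner product with $u_0$.

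With probability tending to one, the two networks therefore predict different members of $\{y,y'\}$ at the input corresponding to $u_{t_*}$. Label this input $y$ if $\mu_1(t_*)>0$ and $y'$ otherwise. ∎
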